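# A Short Convergence Proof for the Bregman Proximal Point Algorithm on Strictly Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Langenberg (2011) proved that the Bregman Proximal Point Algorithm (BPPA) for a solvable variational inequality converges to a solution, without the cutting plane property, if the boundary of the feasible set contains no line segment. His theorem uses a zone-coercive Bregman-like function and bounded regularization parameters. The operator is pseudomonotone with respect to the solution set, locally bounded and closed. We give a short, self-contained proof of this theorem at full strength. It rests on one observation: a cluster point of the iterates that differs from some solution must be an interior point. The proof uses no conjugate functions, no convergence sensing alternative, and no formula for the feasible set or the Bregman function.

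*Keywords:* Variational inequalities, pseudomonotone operators, Bregman distances, Proximal Point Algorithm, strictly convex sets

*Mathematics Subject Classification:* 47J20, 65K10, 90C25

## 1. Introduction

For a set $K\subset\mathbb R^n$ and an operator $F:\mathbb R^n\to 2^{\mathbb R^n}$, the variational inequality $VI(K,F)$ asks for $x^*\in K$ and $f^*\in F(x^*)$ with

$$\langle f^*,\,x-x^*\rangle\ge 0\qquad\forall\,x\in K. \tag{1}$$

We write $SOL(K,F)$ for the set of all such $x^*$ and work with the following hypotheses.

**Assumption A.**

- **(A.1)** $K$ is closed and convex, and $\operatorname{int}(K)\neq\emptyset$.
- **(A.2)** $SOL(K,F)\neq\emptyset$.
- **(A.3)** $F$ is pseudomonotone with respect to the solution set, that is, $\langle f,\,x-x^*\rangle\ge0$ for all $x\in K$, $f\in F(x)$ and $x^*\in SOL(K,F)$.
- **(A.4)** If $z^k\in K$, $z^k\to z$ and $f^k\in F(z^k)$, then some subsequence of $\{f^k\}$ converges to an element of $F(z)$.

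Classical convergence proofs for the BPPA require $F$ to be paramonotone or to have a similar property, see e.g. [3, 4, 8]. Such conditions provide the *cutting plane property*: a point $x\in K$ is a solution as soon as $\langle f,x^*-x\rangle\ge0$ for some $f\in F(x)$ and some solution $x^*$. Saddle-point problems generally lack this property. The main theorem of Langenberg [9, Theorem 5.8] shows that it is not needed when $\partial K$ contains no line segment. (Segments always have distinct endpoints here.)

The proof in [9] imports its basic estimates from [8] and then has four stages:

1. a convergence criterion derived from a *convergence sensing* alternative imposed on the Bregman function $h$ (Theorem 4.6 there);
2. an analysis of interior solutions (Theorem 5.1);
3. two lemmas on the approach to the boundary, one of which uses conjugate duality and a coercivity theorem of [2] (Lemmas 5.2 and 5.3);
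4. a computation with the functions $h=\sum_i\phi\circ g_i+\frac\kappa2\|\cdot\|^2$ of Kaplan and Tichatschke [7], where the $g_i$ are the constraints describing $K$ (Theorem 5.4).

We know of no shorter proof in the literature. The purposes of this note are as follows.

- We prove the theorem from its hypotheses alone, using the usual descent estimate and one elementary lemma (Lemma 3.1 and Theorem 4.1).
- As a supplement, we reprove [9, Theorem 4.3] by the same device. Under (A.1) and (A.4), with bounded parameters, a limit $z$ of the iterates is a solution whenever $F(z)$ is convex (Theorem 4.3).

The tools have clear precedents. The descent estimate comes from the three-point identity of Chen and Teboulle [5]. The treatment of an interior cluster point is standard; compare [9, Theorem 5.1] and [10, Theorem 3.14]. Alvarez, Bolte and Brahic [1] observed that limits of normalized gradients of $h$ are normal vectors of $K$.

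The result closest to our lemma is due to Pauwels [11, Lemma 1]. He uses normalized gradients to show that $D_h(x,y)\to\infty$ when $y$ tends to the boundary along a chord that starts at $x$ and crosses the interior. For the special functions $h$ above, the corresponding statement for arbitrary sequences is obtained inside the proof of [9, Theorem 5.4]. Our contribution is to apply normalization to an arbitrary subsequence of iterates and a general $h$, and to show that the remaining machinery can then be dropped.

## 2. Bregman-like functions and the algorithm

Let $K$ satisfy (A.1). We fix a function $h:K\to\mathbb R$ with Bregman distance

$$D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),\,x-y\rangle,\qquad x\in K,\ y\in\operatorname{int}(K),$$

and require the following.

**Assumption B.**

- **(B.1)** $h$ is continuous and strictly convex on $K$, and continuously differentiable on $\operatorname{int}(K)$.
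- **(B.2)** For all $x\in K$ and $\alpha\in\mathbb R$, the set $\{y\in\operatorname{int}(K):D_h(x,y)\le\alpha\}$ is bounded.
- **(B.3)** If $z^k\in K$, $y^k\in\operatorname{int}(K)$, $D_h(z^k,y^k)\to0$, and one of the two sequences converges, then both converge to the same point.
- **(B.4)** $\nabla h(\operatorname{int}(K))=\mathbb R^n$ (zone coerciveness).

This is the definition of a zone-coercive Bregman-like function in [9, Definition 2.1], renumbered and with the convergence sensing alternative left out. By (B.1), we have $D_h(x,y)\ge0$, with equality only for $x=y$.

**Algorithm 2.1 (BPPA).** Fix $\overline\chi>0$ and $x^0\in\operatorname{int}(K)$. For $k=0,1,\dots$, stop if $x^k\in SOL(K,F)$. Otherwise choose $\chi_k\in(0,\overline\chi]$ and determine $x^{k+1}\in\operatorname{int}(K)$ and $f^k\in F(x^{k+1})$ with

$$f^k=\chi_k\big(\nabla h(x^k)-\nabla h(x^{k+1})\big). \tag{2}$$

As in [9], solvability of the subproblems is presupposed; see [3, 8] for sufficient conditions. A run that stops has found a solution, so $\{x^k\}$ will always denote an infinite sequence generated by the algorithm.

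**Lemma 2.2 (Descent).** *Under Assumptions A and B, the sequence $\{D_h(x^*,x^k)\}$ is nonincreasing for every $x^*\in SOL(K,F)$. Moreover, $\{x^k\}$ is bounded and $D_h(x^{k+1},x^k)\to0$.*

**Proof.** Expanding the three distances and using (2) and (A.3), we get

$$
\begin{aligned}
D_h(x^*,x^k)-D_h(x^*,x^{k+1})-D_h(x^{k+1},x^k)
&=\langle\nabla h(x^k)-\nabla h(x^{k+1}),\,x^{k+1}-x^*\rangle\\
&=\chi_k^{-1}\langle f^k,\,x^{k+1}-x^*\rangle\ \ge\ 0.
\end{aligned}
$$

This gives the monotonicity and, after summation, $\sum_k D_h(x^{k+1},x^k)\le D_h(x^*,x^0)$. Boundedness follows from $D_h(x^*,x^k)\le D_h(x^*,x^0)$ and (B.2). □

## 3. A lemma on interior limits

The geometry of $K$ enters only through the next lemma, which involves neither $F$ nor the algorithm.

**Lemma 3.1.** *Assume (A.1), (B.1) and (B.4), and let $\partial K$ contain no line segment. Let $y^l\in\operatorname{int}(K)$ converge to $z$. If $\{D_h(x,y^l)\}$ is bounded for some $x\in K$ with $x\ne z$, then $z\in\operatorname{int}(K)$.*

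**Proof.** Put $u^l=\nabla h(y^l)$ and suppose first that $\{u^l\}$ is unbounded. Along a subsequence, $\|u^l\|\to\infty$ and $u^l/\|u^l\|\to d\neq0$. Since $h(y^l)\to h(z)$, along this subsequence we have

$$0\le\frac{D_h(y,y^l)}{\|u^l\|}\ \longrightarrow\ \langle d,\,z-y\rangle\qquad\forall\,y\in K. \tag{3}$$

For $y=x$ the limit is zero, because the numerator is bounded. Hence $\langle d,\cdot\rangle$ attains its maximum over $K$ at both $z$ and $x$, and therefore on all of $[x,z]$. A nonzero linear function has no interior maximizer, so $[x,z]\subset\partial K$, a contradiction.

Thus a subsequence of $\{u^l\}$ converges. By (B.4), its limit is $\nabla h(w)$ for some $w\in\operatorname{int}(K)$. Along that subsequence,

$$0\le D_h(w,y^l)\ \longrightarrow\ h(w)-h(z)-\langle\nabla h(w),\,w-z\rangle=-D_h(z,w).$$

So $D_h(z,w)=0$, and $z=w\in\operatorname{int}(K)$. □

## 4. Convergence analysis

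**Theorem 4.1 (cf. [9], Theorem 5.8).** *Let Assumptions A and B hold, and let $\partial K$ contain no line segment. Then the sequence $\{x^k\}$ generated by Algorithm 2.1 converges to a solution of $VI(K,F)$.*

**Proof.** Fix $x^*\in SOL(K,F)$. If $x^k\to x^*$, we are done. Otherwise the bounded sequence $\{x^k\}$ has a subsequence $x^{k_l}\to z\neq x^*$. The distances $D_h(x^*,x^{k_l})$ are bounded by Lemma 2.2, so Lemma 3.1 gives $z\in\operatorname{int}(K)$.

Since $D_h(x^{k_l+1},x^{k_l})\to0$, property (B.3) yields $x^{k_l+1}\to z$. As $\nabla h$ is continuous at $z$ and $0<\chi_k\le\overline\chi$, equation (2) gives $f^{k_l}\to0$. By (A.4), $0\in F(z)$, so $z$ is a solution.

Lemma 2.2 now shows that $\{D_h(z,x^k)\}$ is nonincreasing. Its subsequence $D_h(z,x^{k_l})$ tends to $0$ by continuity of $h$ and $\nabla h$ at $z$. Hence $D_h(z,x^k)\to0$, and $x^k\to z$ by (B.3). □

**Remark 4.2.**

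1. Each hypothesis of Theorem 4.1 follows from those of [9, Theorem 5.8]. Conditions (A.2) and (A.4) are (A.1) and (A.6) there, and (A.3) is the pseudomonotonicity assumed there. Our (A.1) follows from the constraint description of $K$ and the Slater condition. We have not used that description itself, a positive lower bound on $\chi_k$, or closedness and convexity of $\operatorname{dom}(F)\cap K$.

2. The convergence sensing alternative of [9] requires that, whenever $y^l\in\operatorname{int}(K)$ and $y^l\to z$, either $D_h(z,y^l)\to0$ or $D_h(x,y^l)\to\infty$ for all $x\in K\setminus\{z\}$. In the setting of Theorem 4.1 it is automatic. The first statement holds for $z\in\operatorname{int}(K)$ by continuity. The second holds for $z\in\partial K$ by Lemma 3.1, applied to subsequences.

3. If the limit in Theorem 4.1 lies on $\partial K$, it is the only solution. Indeed, any other solution could serve as $x$ in Lemma 3.1.

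The proof of the main theorem is complete. We add a short proof of the companion result [9, Theorem 4.3], in which $\partial K$ may contain segments. The original proof uses (A.4), a case distinction on the sequences $\{D_h(x,x^k)\}$, and a minimax lemma. It is enough to repeat (3) with a different denominator. This averaging device is known from minimization; see [1] for gradient flows and [6], in particular Lemma 1, for separable $h$.

**Theorem 4.3.** *Assume (A.1), (A.4) and (B.1). If the sequence generated by Algorithm 2.1 converges to $z$ and $F(z)$ is convex, then $z\in SOL(K,F)$.*

**Proof.** Applied to the constant sequence $z$, (A.4) shows that $F(z)$ is compact. Applied to subsequences of $\{x^{k+1}\}$, it shows that $F(z)\neq\emptyset$ and $\delta_k:=\operatorname{dist}(f^k,F(z))\to0$. Put $t_N=\sum_{k<N}\chi_k^{-1}$, so that $t_N\ge N/\overline\chi\to\infty$. By (2),

$$g^N:=\frac1{t_N}\sum_{k<N}\chi_k^{-1}f^k=\frac{\nabla h(x^0)-\nabla h(x^N)}{t_N}.$$

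Since $F(z)$ is convex, $\operatorname{dist}(g^N,F(z))\le t_N^{-1}\sum_{k<N}\chi_k^{-1}\delta_k\to0$. Along a subsequence we therefore have $g^N\to g\in F(z)$ and $\nabla h(x^N)/t_N\to-g$. Along this subsequence,

$$0\le\frac{D_h(y,x^N)}{t_N}\ \longrightarrow\ \langle g,\,y-z\rangle\qquad\forall\,y\in K.$$

This is (1) with $x^*=z$ and $f^*=g$. □

## 5. Concluding Remarks

The customary analysis tries to recognize a cluster point as a solution from the values of $F$, which is why it needs the cutting plane property. When $\partial K$ contains no segment, boundary cluster points require no such test, since by Lemma 3.1 each of them coincides with the given solution $x^*$. At an interior cluster point, the iteration itself produces a zero of $F$.

Like [9], we have treated exact steps only. The question raised in [9, Section 6], whether the iterates also converge for more general feasible sets, is not decided here.
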